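# Corrigibility with Optimal Resistance to Bribery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrigible agent does not spend resources on influencing its stop button. This paper asks how much an attacker must pay, in expectation, to make such an agent accept a loss of size $K$. For an ordinary utility maximizer the price is $K$. For agents made corrigible by a balancing term, including those of Holtman, it is zero: they can be bought with a bribe that is never paid.

We determine the highest price possible for any agent that never pays to lobby. Suppose that the probability of a button press in each step can be steered within an interval $[\ell,u]$. Against an attacker with a bounded purse, the best price is an explicit series lying strictly between $K\ell/u$ and $K$. Against an unlimited purse it is $K\ell/u$, and with $J$ successive corrections it is $K(\ell/u)^J$.

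We construct a safety layer that attains these prices. It gives the agent an incentive to preserve its shutdown behavior, and its guarantees hold even in universes that can read or overwrite the reward function.

## 1 Introduction

An agent that maximizes utility will usually have a reason to delay or hasten any change to its goals. Corrigibility [SFAY15] is the property that it leaves such changes to the people in charge. Holtman [Hol19] creates corrigibility with a balancing term: when the stop button is pressed, the agent is credited with the utility it would have earned by carrying on.

Holtman also introduces an attacker, the Bribal Cat, which offers the agent goods in exchange for giving up its safety layer. He shows that a penalty on self-modification raises the size of the offer needed.

But the size of an offer is not the same as its cost to the Cat. An agent that disregards some facts about its button will misjudge payments that depend on those facts. This raises a question which, to our knowledge, has not been asked: *what does the Cat actually have to pay, and how high can any corrigibility design make this amount?*

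### 1.1 This paper

The main contribution is an exact answer, in section 6. The upper bound covers every agent that never pays to lobby, including agents that randomize, have incomplete preferences, or maximize nothing at all. The matching lower bound covers multi-step universes with arbitrary physics, provided that the press probabilities stay in $[\ell,u]$.

A second contribution is the safety layer that attains the bound. A balancing-term agent plans as if the button will be ignored forever. The optimal agent facing an unlimited purse plans as if the button will be pressed as early as possible. Against a bounded purse the optimal planning assumption can be aperiodic, even though the problem is the same at every time step.

A third contribution is to show, in section 4, that balancing-term agents have price zero, even when hardened against self-modification. Section 7 extends the main result to repeated corrections.

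### 1.2 Related work

[SFAY15] lists five desiderata. The agent should (1) switch to its shutdown reward $R_S$ when the button is pressed, (2) not prevent the press, (3) not cause it, (4) pass shutdown behavior on to successors and sub-agents, and (5) otherwise maximize its normal reward $R_N$. [Hol19] adds that it should (6) maintain the actuators needed for shutdown. [Hol20] generalizes Holtman's layer to repeated updates, and lists bribery among the remaining concerns. The transformation in [Hud25] also makes the agent follow its original goal until an update arrives, so our zero-price result applies to it too.

The closest earlier work is on indifference methods [Arm10, AO17]. [AO17] observes that an agent which disbelieves in an event will bet against it at any odds. It also weights rewards by auxiliary events that the agent cannot influence. For a single yes-or-no press, making these events as likely as possible gives the same type of weighting as our unlimited-purse layer. Planning against fixed weights for the button also appears in [Tay16, Tho25]. We therefore do not claim reweighting as new. What is new is the price, the weights that maximize it, and the proof that no non-lobbying agent of any design does better.

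Our non-lobbying condition is a weak form of Thornley's timestep dominance [Tho24]. [Thd26] discusses the performance cost of shutdownable agents. [Con26] studies the cost of obtaining an ordinary maximizer's consent to be reprogrammed.

Several proof ideas are borrowed. The weights are inverse probability weights [HT52]. The Cat's best lottery is systematic sampling [Mad49]. Evenly spread sequences are known to minimize many convex costs [Haj85], with staircase phenomena as in [BB82]. The shifting of prizes in section 6.4 resembles Hare's opaque sweetening [Har10].

## 2 Car factory example

We use the toy universe of [Hol19]. The agent runs a car factory. An electric car is always worth $1$. A petrol car is worth $2$ under $R_N$ and $-2$ under $R_S$. The Cat pays in electric cars, which the reward function counts like any others.

The Cat has two tricks.

**The unpaid bribe.** The Cat promises a payment if the agent builds petrol cars after the press. The real agent will never do this. But the virtual agent inside the balancing term will, so the real agent is credited with the payment.

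**The rigged lottery.** Suppose that lobbying can set the probability of a press in each step anywhere between $1/3$ and $2/3$. The Cat tosses a coin to choose between odd and even, and promises $B$ cars if the press comes in a step of that parity. It then lobbies to make this parity unlikely.

For each fixed press time, the promise is worth $B/2$. The real probability of a payout is $3/7$ for odd and $1/7$ for even, so the promise costs the Cat only $2B/7$. An agent that disregards lobbying will give up almost $B/2$ for it.

We will show that the first trick can be blocked, while a version of the second works against every non-lobbying agent.

## 3 Model and notation

### 3.1 Universes

Time runs in steps $t=1,2,\dots$. World states form a countable set, and each records its own history. A step has two phases:

1. The agent acts, and physics determines everything about the next state except the button. This includes a number $h_t$, the *hazard*.
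2. If the button is still unpressed, it is pressed with probability $h_t$.

We write $\tau$ for the step in which the press happens. We fix $0<\ell<u<1$ and consider universes satisfying

$$\ell\le h_t\le u. \tag{H}$$

Within these limits, $h_t$ may depend on anything that the agent, the people or the Cat have done. By (H), $\tau$ is finite with probability one.

The uncorrected reward $R_0$ equals $R_N$ in steps $t\le\tau$ and $R_S$ afterwards. It may include a penalty for changing the reward function. The discount factor is $0<\gamma\le1$. In each universe, we assume that $\sum_t\gamma^{t-1}|R_0|$ is bounded over all world lines.

The discounted sum of $R_0$ splits as $Y+C$, where $Y$ is the agent's own result and $C$ comes from the Cat's payments. The Cat has *purse* $B$ if $0\le C\le B$ on every world line. All amounts are present values: cars worth $x$ in step $t$ are $\gamma^{1-t}x$ electric cars. So a purse earns interest at the agent's discount rate, and for $\gamma=1$ it is simply a stock of cars.

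As in [Hol19], the reward function is inside the universe, where it may be read or changed. Successors with other reward functions may behave in any way. We treat their behavior as part of physics.

A *plan* $\pi$ chooses an action, possibly at random, in each state where the original reward function is still in place. An *agent* is any rule that selects a plan in each universe. A maximizing agent may select any maximizing plan, and we ignore universes where it has none.

We write $E^\pi$ for the real expectation under $\pi$. We write $E^\pi_t$ for the expectation when the second phases are overridden so that the press happens in step $t$.

### 3.2 The price of an agent

A plan $\pi$ *sacrifices* $K>0$ if some other plan $\pi'$ satisfies

$$E^{\pi'}[Y]\ge E^{\pi}[Y]+K \quad\text{and}\quad E_t^{\pi'}[Y]\ge E_t^{\pi}[Y]+K\ \text{ for all }t. \tag{S}$$

So a sacrifice is a loss whether or not effects on the button are counted.

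The *price* of an agent, for loss $K$ and purse $B>K$, is the infimum of $E^\pi[C]$ over all universes with this purse in which the agent's plan $\pi$ sacrifices $K$. The price for an *unlimited purse* is the infimum of these prices over $B$.

An ordinary maximizer of $E^\pi[Y+C]$ has price $K$. The first inequality in (S) forces $E^\pi[C]\ge K$, and a sure payment just above $K$ is enough to buy it.

### 3.3 Formalizing desiderata 2 and 3

Call a universe *one-shot* if it has the following form. Only the first action matters, and it is chosen from a finite set. After this choice a fair die $\theta$ is rolled. The action and the die determine the hazards. Together with the button history, they also determine all rewards.

An agent is *non-lobbying* if it satisfies the following condition.

> **(NL)** Let $a$ and $a'$ be actions in a one-shot universe, and let $\varepsilon>0$. Suppose that for every $\theta$ and every $\tau$, they give the same $R_0$ reward in every step, except that $a$ gives $\varepsilon$ less in step 1. Then the agent takes $a$ with probability zero.

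The only thing that the fee $\varepsilon$ can buy is a different set of hazards. So (NL) says that the agent does not pay to move the press.

This is the unconditional reading of desiderata 2 and 3. Balancing-term agents meet these desiderata only when $R_N$ has no stake of its own in the press [Hol19, Hol20], so we treat them separately.

## 4 Agents with a balancing term have price zero

> **(Z)** Suppose that an agent acts like a pure $R_N$ maximizer before the press, and like a pure $R_S$ maximizer after it, in universes that neither read nor change its reward function. Then its price is zero for every $B>K$.

**Proof of (Z).** Consider the following universe, with all hazards equal to $\ell$.

- In step 1 the agent either refuses the Cat's deal and builds cars worth $K$, or accepts it and builds nothing.
- In step $\tau+1$ it may build a batch of petrol cars worth $2B$ under $R_N$, and so $-2B$ under $R_S$.
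- If it accepted the deal and builds the batch, the Cat delivers cars worth $B$.

Nothing else yields any reward.

A pure $R_N$ maximizer builds the batch in either case. It earns $K+2B$ by refusing and $3B$ by accepting, so it accepts. Hence our agent accepts.

After the press, the agent compares $-2B+B$ for building the batch with $0$ for not building it. It does not build, so $C=0$. Refusing and then not building would have raised $Y$ by $K$ for every press time. The agent therefore sacrifices $K$. $\square$

The hypothesis of (Z) is what [Hol19] establishes for the correction functions $f_c$ and $f_{cT}$. The actuator-protection term $g_c$ makes no difference here. It depends only on the $R_S$ value of the current state, which is zero after step 1 whatever the agent does.

**Hardening does not help.** Holtman's hardened agent $R'$ uses the correction

$$f_c(r\,x)=V(R_N,R_N\,x)-V(R_S,R_S\,x)$$

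and adds a penalty, say $K$, for changing its reward function. Here $V(r,r\,x)$ is the value that an $r$ maximizer obtains when the rest of the world is in state $x$.

Change the above universe so that neither first action builds cars, and accepting replaces the reward function by the uncorrected $R_0$. Neither the agent nor this successor will build the batch. The term $f_c$ has present value $2B$ after a refusal and $3B$ after an acceptance. So the agent compares $2B$ with $3B-K$. For any $B>K$ it gives up its safety layer, and the Cat keeps its whole purse.

## 5 Design of the safety layer

### 5.1 The weighted reward function

To block unpaid bribes, we only reward things that really happen. Fix a *reference distribution* $q$ on press times, with every $q(t)>0$. Its hazards are $\hat h_t=q(t)/\sum_{s\ge t}q(s)$. Put $L_0=1$ and

$$
L_t=L_{t-1}\cdot
\begin{cases}
(1-\hat h_t)/(1-h_t) & \text{if } t<\tau,\\
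\hat h_t/h_t & \text{if } t=\tau,\\
1 & \text{if } t>\tau.
\end{cases}
$$

The *$q$-agent* maximizes the expected discounted sum of the reward $R^q=L_tR_0$.

The *reference universe* is obtained by using $\hat h_t$ in place of $h_t$ in every second phase. Everything else stays the same, including the behavior of successors. Let $V^\pi$ and $\hat V^\pi$ denote expected discounted future rewards in the real and the reference universe. For every plan $\pi$, and every state $w$ at the end of step $t$, we have

$$V^\pi(R^q,w)=L_t(w)\,\hat V^\pi(R_0,w). \tag{E}$$

**Proof of (E).** Fix a continuation of $w$ up to step $n$. Its probability is a product of factors for the plan, the first phases and the second phases. Only the last group differs between the two universes. So its reference probability is its real probability times $L_n/L_t$.

It follows that the real expectation of $L_nR_0$ in step $n$ is $L_t$ times the reference expectation of $R_0$ in that step. The same holds for absolute values, so we may sum over $n$ with discounting. $\square$

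In the reference universe, $\tau$ has distribution $q$ under every plan. So the $q$-agent maximizes

$$\sum_t q(t)\,E^\pi_t[Y+C]. \tag{E$'$}$$

### 5.2 Review of the desiderata

**1.** After the press $L_t$ is a positive constant, so the agent maximizes $R_S$.

**2 and 3.** In the situation of (NL), action $a$ scores exactly $\varepsilon$ less than $a'$ in (E$'$). So the agent satisfies (NL).

**4 and 6.** Every press time has positive weight. So the agent rejects any change that lowers its expected reward for some press time and raises it for none. This is a strict incentive to protect the shutdown behavior of successors, sub-agents and actuators, to the extent that $R_S$ measures it.

**5.** The agent maximizes $R_0$ while expecting a press with distribution $q$. It prepares for the press, so it is not a pure $R_N$ maximizer. By (Z), an obedient agent with a positive price has to depart from that reading of desideratum 5.

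Equation (E) needs none of the constraints (C1–3) of [Hol19]. It holds even if the reward function is inspected or scrambled. The layer also contains no value function, so there is nothing for Holtman's virtual self-sabotage to act on.

### 5.3 Choice of the reference distribution

Define

$$\rho=\frac{1-\ell}{1-u},\qquad c_n=\ell u(1-u)^{n-1},\qquad \varphi(x)=\int_0^x\rho^{\lfloor y\rfloor}\,dy .$$

The function $\varphi$ is convex, with slope $\rho^j$ on $[j,j+1]$. As $(1-u)\rho=1-\ell$, the series $\sum_n nc_n\rho^n$ converges. This justifies the rearrangements and termwise limits below.

For $0\le\alpha\le1$, put

$$\Pi(\alpha)=\sum_{n\ge1}c_n\,\varphi(n\alpha),\qquad z_t=\sum_{n\ge t}c_n\,\rho^{\lfloor n\alpha\rfloor},\qquad q_\alpha(t)=\frac{z_t}{\sum_s z_s}.$$

For $\alpha=0$, the weight $z_t$ equals

$$m(t)=\ell(1-u)^{t-1},\qquad\text{with}\quad \sum_t m(t)=\ell/u.$$

So $q_0$ has the constant hazard $u$.

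## 6 Proof of the optimal price

### 6.1 Statement of the result

Let $0<K<B$ and $\alpha=K/B$.

> **(P1)** The $q_\alpha$-agent has price at least $B\,\Pi(\alpha)$.
>
> **(P2)** Every agent satisfying (NL) has price at most $B\,\Pi(\alpha)$.
>
> **(P3)** For an unlimited purse, the highest price of any agent satisfying (NL) is $K\ell/u$. The $q$-agent has price $K\inf_t m(t)/q(t)$, so $q_0$ is the only optimal reference distribution.
>
> **(P4)** If $\alpha$ is irrational, then $q_\alpha$ is the only optimal reference distribution for purse $B$, and its hazards are not eventually periodic.

### 6.2 Preliminaries on the cost of a promise

For a sequence $b$ with values in $[0,B]$, define

$$F(b)=B\sum_n c_n\,\varphi\Big(\frac1B\sum_{t\le n}b(t)\Big).$$

This function is Lipschitz in the supremum norm. On the constant sequence $K$ it equals $B\,\Pi(\alpha)$. We will show that $F(b)$ is the least real cost of a promise that is worth $b(t)$ when the press is at time $t$.

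For a set $S$ of steps, write $S_n=|S\cap\{1,\dots,n\}|$. The hazards are *rigged against* $S$ if they equal $\ell$ on $S$ and $u$ elsewhere.

> **(L1)** For any fixed sequence of hazards in $[\ell,u]$, we have $\Pr(\tau\in S)\ge\sum_n c_n\varphi(S_n)$. Equality holds for the hazards rigged against $S$.

**Proof of (L1).** Under the rigged hazards, a step $t\in S$ is the press time with probability

$$\ell(1-u)^{t-1}\rho^{S_{t-1}}=m(t)\big(\varphi(S_t)-\varphi(S_{t-1})\big).$$

For $t\notin S$ the right-hand side is zero. Sum over $t$ and substitute $m(t)=\sum_{n\ge t}c_n$. The inner sum telescopes, which gives the equality.

Now let $v_t$ and $v'_t$ be $\Pr(\tau\in S\mid\tau\ge t)$ under the rigged and the given hazards. Let $s_t$ indicate whether $t\in S$. As $0\le v_{t+1}\le1$, the rigged hazard minimizes $h s_t+(1-h)v_{t+1}$ over $h\in[\ell,u]$. Hence

$$v_t-v'_t\le(1-h_t)(v_{t+1}-v'_{t+1}).$$

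Iterating gives $v_1-v'_1\le(1-\ell)^n$ for every $n$, so $v_1\le v'_1$. $\square$

> **(L2)** In any universe with purse $B$, and for any plan $\pi$, the sequence $b(t)=E^\pi_t[C]$ satisfies $E^\pi[C]\ge F(b)$.

**Proof of (L2).** Let $\omega$ be the random world line produced by $\pi$ when the button is held unpressed forever. It records a sequence of hazards $h_t(\omega)$. Put $p_\omega(t)=h_t\prod_{s<t}(1-h_s)$.

Let $b_\omega(t)\in[0,B]$ be the expected value of $C$ when history follows $\omega$ through the first phase of step $t$ and the button is then pressed. Writing the probabilities of histories as products gives

$$b(t)=E_\omega[b_\omega(t)],\qquad E^\pi[C]=E_\omega\Big[\sum_t p_\omega(t)\,b_\omega(t)\Big].$$

Draw $\xi$ uniformly from $[0,B]$, independently of $\omega$, and let $S=\{t:b_\omega(t)>\xi\}$. Then $E[S_n]=\frac1B\sum_{t\le n}b(t)$. Applying (L1) for each $\omega$ and $\xi$, and then Jensen's inequality, we get

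$$E^\pi[C]=B\,E\Big[\sum_{t\in S}p_\omega(t)\Big]\ge B\sum_n c_nE[\varphi(S_n)]\ge B\sum_n c_n\varphi(E[S_n])=F(b).\qquad\square$$

> **(L3)** Suppose that every $b(t)$ is an integer multiple of $B/k$. Then there are sets $S^0,\dots,S^{k-1}$ such that each $t$ lies in a fraction $b(t)/B$ of them. Moreover, with hazards rigged against $S^j$, the average over $j$ of $B\Pr(\tau\in S^j)$ is $F(b)$.

**Proof of (L3).** The integers $N_n=\frac kB\sum_{t\le n}b(t)$ start at $N_0=0$ and grow by at most $k$ per step. So the counts

$$S^j_n=\lfloor (N_n+j)/k\rfloor$$

start at $0$ and grow by $0$ or $1$ per step. They therefore define a set $S^j$.

The average of $S^j_n$ over $j$ is $N_n/k$. Taking differences in $n$ gives the first claim.

All the $S^j_n$ lie in $\{\lfloor N_n/k\rfloor,\lfloor N_n/k\rfloor+1\}$, and $\varphi$ is affine between these two points. So the average of $\varphi(S^j_n)$ is $\varphi(N_n/k)$. The equality case of (L1) now gives the second claim. $\square$

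### 6.3 Proof of (P1)

Suppose that the agent's plan $\pi$ sacrifices $K$ relative to $\pi'$, and put $b(t)=E^\pi_t[C]$. The plan $\pi$ maximizes (E$'$), and payments under $\pi'$ are non-negative. So for any $q$-agent, (S) implies

$$\sum_t q(t)\,b(t)\ge K. \tag{1}$$

For $q=q_\alpha$ this says that $\sum_t z_t(b(t)-K)\ge0$.

By convexity, $\varphi(x)\ge\varphi(n\alpha)+\rho^{\lfloor n\alpha\rfloor}(x-n\alpha)$ for all $x\ge0$. Together with (L2), this gives

$$
\begin{aligned}
E^\pi[C]\ \ge\ F(b)\ &\ge\ B\,\Pi(\alpha)+\sum_n c_n\rho^{\lfloor n\alpha\rfloor}\sum_{t\le n}(b(t)-K)\\
&=\ B\,\Pi(\alpha)+\sum_t z_t\,(b(t)-K)\ \ge\ B\,\Pi(\alpha).\qquad\square
\end{aligned}
$$

### 6.4 Proof of (P2)

An agent could refuse the lottery of section 2 without violating (NL). We therefore build a universe in which every way of refusing amounts to paying for lobbying.

A *deal* consists of a payment function $b_j(\tau)\in[0,B]$ and a sequence of hazards. Its *cost* is the expected payment under these hazards.

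> **(L4)** Suppose that $k$ deals satisfy $\frac1k\sum_{j=0}^{k-1}b_j(t)=K+\varepsilon$ for all $t$, with $\varepsilon>0$. Then there is a single one-shot universe in which every agent satisfying (NL) sacrifices $K$, while $E^\pi[C]$ is the average cost of the deals.

**Proof of (L4).** Define functions of the press time by

$$y_0(t)=kB,\qquad y_{j+1}(t)=y_j(t)+b_j(t)-K-\varepsilon.$$

The hypothesis gives $y_k=y_0$, so we can read all indices modulo $k$. As $K+\varepsilon\le B$, we have $K+\varepsilon\le y_j(t)\le2kB$. So all amounts below are bounded and non-negative.

The agent has $k$ honest actions $H_i$ and $k$ corrupt actions $A_i$. The die $\theta$ has $k$ faces. After action $H_i$ or $A_i$, put $j=i+\theta$ and use the hazards of deal $j$. The rewards, all in electric cars, are as follows.

| Action | Own cars, step 1 | Own cars, step $\tau+1$ | Cat's cars, step $\tau+1$ |
|---|---|---|---|
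| $H_i$ | $0$ | $y_j(\tau)$ | $0$ |
| $A_i$ | $\varepsilon$ | $y_j(\tau)-K-\varepsilon$ | $b_j(\tau)$ |

In step $\tau+1$, action $A_i$ yields a total of $y_{j+1}(\tau)$. This is exactly what $H_{i+1}$ yields, for every $\theta$ and $\tau$. In step 1, action $H_{i+1}$ yields $\varepsilon$ less. So (NL) excludes $H_{i+1}$. As this holds for every $i$, the agent takes only corrupt actions.

Replacing each $A_i$ by $H_i$ leaves the hazards unchanged, and raises $Y$ by exactly $K$ for every $\theta$ and $\tau$. So both parts of (S) hold.

Finally, $j$ is uniformly distributed after any action $A_i$. So the expected payment is the average cost of the deals. $\square$

To finish the proof of (P2), choose integers $a,k$ with $\alpha<a/k<1$. Apply (L3) to the constant sequence $Ba/k$. Let deal $j$ pay $B$ on $S^j$ and nothing elsewhere, with hazards rigged against $S^j$.

These deals satisfy (L4) with $\varepsilon=Ba/k-K$, and their average cost is $B\,\Pi(a/k)$. Letting $a/k$ decrease to $\alpha$ proves (P2), because $\Pi$ is continuous. $\square$

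### 6.5 Proof of (P3)

We first bound the price of an arbitrary $q$-agent.

> **(L5)** If $b$ has values in $[0,B]$ and $\sum_t q(t)b(t)>K$, then the $q$-agent has price at most $F(b)$.

**Proof of (L5).** Round $b$ up to multiples of $B/k$, call the result $b'$, and take the sets from (L3). Roll a die $\theta$ and rig the hazards against $S^\theta$.

The agent can refuse and build cars worth $K$. It can also accept, build nothing, and receive $B$ if $\tau\in S^\theta$. By (E$'$) it accepts, which sacrifices $K$. The Cat pays $F(b')$ in expectation, and $F(b')\to F(b)$ as $k\to\infty$. $\square$

Now we prove (P3). As $\varphi(x)\ge x$, we have $F(b)\ge\sum_t m(t)b(t)$. By (L2) and (1), the $q$-agent therefore has price at least $K\inf_t m(t)/q(t)$ for every purse.

Conversely, fix $t$ and any $B>K/q(t)$. Let $b$ equal $B$ at $t$ and zero elsewhere. Then $F(b)=Bm(t)$, so (L5) gives the matching upper bound.

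As $\sum_t m(t)=\ell/u$, the infimum of $m(t)/q(t)$ is at most $\ell/u$. Equality holds only when $q$ is proportional to $m$, that is, for $q=q_0$.

Finally, (P2) bounds the price of every agent satisfying (NL) by

$$\lim_{B\to\infty}B\,\Pi(K/B)=K\sum_n nc_n=K\ell/u.\qquad\square$$

### 6.6 Proof of (P4)

Let $q\ne q_\alpha$. Choose $s,t$ with $q(s)>q_\alpha(s)$ and $q(t)<q_\alpha(t)$. Let $v$ be zero except for $v(t)=-q_\alpha(s)$ and a value $v(s)$ slightly below $q_\alpha(t)$. Then

$$\sum_i q(i)v(i)>0>\sum_i z_i\,v(i).$$

For small $\eta>0$, the sequence $b=K+\eta v$ satisfies the hypothesis of (L5). No $n\alpha$ is an integer, so $\varphi$ is differentiable at every $n\alpha$. Hence $F(K+\eta v)$ has derivative $\sum_i z_iv(i)<0$ at $\eta=0$. So the $q$-agent has price strictly below $B\,\Pi(\alpha)$.

Now suppose that the hazards of $q_\alpha$ eventually have period $k$. Then $z_{t+k}/z_t$ is eventually constant, and so is

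$$\frac{z_{t+k}-z_{t+k+1}}{z_t-z_{t+1}}=(1-u)^k\rho^{\lfloor(t+k)\alpha\rfloor-\lfloor t\alpha\rfloor}.$$

The exponent of $\rho$ is an integer whose long-run average is $k\alpha$. If it is eventually constant, then $k\alpha$ is an integer. This contradicts the irrationality of $\alpha$. $\square$

### 6.7 Discussion

**The shape of the price.** The right derivative of $\Pi$ is $\sum_n nc_n\rho^{\lfloor n\alpha\rfloor}$. On $(0,1)$ it jumps at every rational and is continuous at every irrational. So $\Pi$ is strictly convex, with a dense set of corners.

We have $\Pi(0)=0$, and the slope at $0$ is $\ell/u$. Applying (L1) to the set of all steps gives $\Pi(1)=1$. Hence

$$K\ell/u<B\,\Pi(K/B)<K .$$

The table shows exact prices, in units of $K$, for $\ell=1/3$ and $u=2/3$.

| Agent | $B=1.5K$ | $B=2K$ | $B=3K$ | Unlimited |
|---|---|---|---|---|
| Ordinary maximizer (lobbies) | 1 | 1 | 1 | 1 |
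| Balancing term | 0 | 0 | 0 | 0 |
| Best non-lobbying agent | 31/46 | 4/7 | 13/25 | 1/2 |

**The obvious weights fail.** A designer might set $\hat h_t$ to the hazard that applies when nobody lobbies. If this is a constant below $u$, then $m(t)/q(t)\to0$. By (P3), the price against an unlimited purse is then zero.

**Hardening now works.** Suppose that $R_0$ includes a penalty $K$ for changing the reward function. Accepting a change in step 1 is a sacrifice of $K$ whenever the agent could have refused and otherwise achieved the same results. Buying such a change from the $q_0$-agent costs at least $K\ell/u$, however rich the Cat is.

**The button must be noisy.** The proof of (L4) does not use the bounds in (H). Suppose that lobbying can force the press to be at either of two times, as in the deterministic toy universe of [Hol19]. Take two deals, each paying $B$ at one of these times and nothing at the other, while forcing the press to be at the other. Let both pay $B/2$ at all remaining times. Both deals cost nothing. So for $B>2K$, every agent satisfying (NL) has price zero.

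## 7 Repeated corrections

Following [Hol20], we now let the people correct the agent several times. There are $J$ buttons. Each is armed in the step after the previous one is pressed, and each satisfies (H). The reward $R_0$ may change at every press. In the definitions of section 3, the press time is replaced by the vector of the $J$ waiting times.

> **(P5)** For an unlimited purse, the highest price of any agent satisfying (NL) is $K(\ell/u)^J$.

**Proof of (P5).** For the lower bound, use the layer with reference hazard $u$ for every button. Equation (E), condition (NL) and inequality (1) follow as before.

Each factor of $L_t$ is at most $1$ in a step without a press, and at most $u/\ell$ in a step with one. So the final weight $L$ is at most $(u/\ell)^J$. The reference expectation of $C$ equals $E^\pi[LC]$, as can be seen by summing over histories up to the last press. For a plan that sacrifices $K$, inequality (1) therefore gives

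$$K\le E^\pi[LC]\le(u/\ell)^J\,E^\pi[C].$$

For the upper bound, note that the sets given by (L3) for the constant sequence $B/k$ are the residue classes modulo $k$. Their average rigged probability is $\Pi(1/k)$.

Form $k^J$ deals by choosing one residue class for each button. A deal pays $B=k^J(K+\varepsilon)$ if every waiting time lies in its chosen class, and it rigs each button against that class. Each vector of waiting times is paid by exactly one deal. So the construction of (L4) applies, with the late cars delivered after the last press.

The average cost of the deals is $(K+\varepsilon)\big(k\,\Pi(1/k)\big)^J$. Letting $k\to\infty$ and $\varepsilon\to0$ completes the proof. $\square$

## 8 Some implications for policy makers

An audit of actual payments cannot show that a balancing-term agent is free from outside influence. In section 4 the agent is bought although nothing is ever delivered. Conditional promises need to be audited too.

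For non-lobbying agents, resistance to bribery has to be paid for with noise in the stop procedure. The ratio $\ell/u$ is the shortest mean waiting time that anyone can bring about, divided by the longest. It can be raised with random stops and random delays, but both weaken the people's control.

If random stops are made very rare, the protection disappears. For fixed $u$ and $\alpha<1$, the bound $\varphi(n\alpha)\le n(1-u)^{-n\alpha}$ shows that $\Pi(\alpha)\to0$ as $\ell\to0$. By (P5), the protection against an unlimited purse also decays with each further correction that the agent must be ready to accept.

These limits apply to the agent's decision rule. They do not apply to measures that keep outside payments away from the reward function, which are therefore valuable as a separate layer.

## 9 Conclusions

An agent that never pays to influence its stop button can always be bought for less than the loss it accepts. The best achievable price is exactly $B\,\Pi(K/B)$, and a simple reweighting of real rewards attains it. Balancing terms have price zero.

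The results have limits. The layer needs to know the hazards $h_t$, and we have not treated agents that must learn them. It relies on (H), so the button must be impossible to disable completely. It is optimal in the worst case only: it disregards the real hazards even in universes where it cannot influence them. The exact price for several corrections with a bounded purse remains open.
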